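\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bS}{\mathcal{S}}
\newcommand{\bA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cond}{\,|\,}
\newcommand{\rmd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{A Computational Analysis of Reinforcement Learning in Barron Space with Dependent State Coordinates}
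\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Long, Han and E proved that fitted Q-iteration with two-layer neural networks has dimension-independent sample complexity when rewards and transition densities lie in Barron space. Their algorithm needs global minimizers of nonconvex problems. We remove this oracle by querying the simulator at pairs of states that share their first coordinates and solving a sequence of eigenvalue problems. For every sampling distribution and every $t\ge1$, the running time is polynomial in $\Gamma_t$ and in the $t$-th power of the usual parameters, where $\Gamma_t$ is the trace of $t$ steps of a two-block Gibbs sampler. This gives polynomial time for hidden Markov and rotation-invariant distributions, and quasi-polynomial time for all well-conditioned log-concave distributions. The network width is unrestricted and the model may be misspecified. When the transition noise is independent across coordinates, polynomial time is achieved with no coverage assumption. Finally, if learning with errors is hard, a power of $\Gamma_1$ is unavoidable, even for planners that keep the simulator while they act.
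\end{abstract}

\section{Introduction}

Barron space consists of the two-layer neural networks of arbitrary width whose weights have finite total size \cite{barron,emw}. Its functions can be approximated and estimated at rates that do not depend on the dimension. Long, Han and E \cite{lhe} carried this property over to reinforcement learning (RL). Given a simulator and sampling distributions that cover all policies, their regularized fitted Q-iteration finds a policy with error of order $n^{-1/4}$ from $n$ samples per step.

That result counts samples only. Each step of the algorithm trains a network to global optimality, and learning two-layer networks from independent examples is cryptographically hard even for Gaussian inputs \cite{lzz}. A simulator offers more than independent examples, since the learner chooses where to call it. However, the classical methods for learning from queries rely on independent coordinates, whereas in RL the sampling distribution has to follow the dynamics. We therefore ask for which distributions the curse of dimensionality can be avoided in running time as well.

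We answer in terms of a Markov chain. Split the coordinates into a head and a tail, and alternately redraw each block given the other. Let $\Gamma_t$ be the trace of $t$ rounds of this chain, maximized over the position of the split. We prove the following.
\begin{enumerate}[(i)]
\item For every distribution that can be sampled conditionally on its first coordinates, and every $t$, regression against the Barron ball of radius $B$ can be carried out from noisy queries in time polynomial in $\Gamma_t$ and $(dB/\epsilon)^t$. The target can be any bounded function. This yields fitted Q-iteration without an optimization oracle (Theorems \ref{thm:rl} and \ref{thm:reg}).
\item One can take $t=1$ for hidden Markov models, mixtures of product measures and rotation-invariant laws. One can take $t=O(L\log d)$ for every log-concave law with condition number $L$ (Proposition \ref{prop:examples}).
\item If the coordinates of the next state are independent given the current state and action, suitable sampling distributions can be found with the simulator. The Barron assumption alone then implies polynomial time (Theorem \ref{thm:noise}).
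\item Under the learning with errors (LWE) assumption, the power of $\Gamma_1$ cannot be removed, even if the simulator stays available during the episode (Theorem \ref{thm:lower}).
\end{enumerate}

The algorithm reads the coordinates from last to first and maintains a small set of features of the tail. A feature can be discarded if its product with the current residual has small conditional mean given the head. The errors made in this way add up over the coordinates, whatever the dependence between them. The number of surviving features is governed by the spectrum of the Gibbs sampler weighted by the residual. The residual is arbitrary, but weighting cannot increase the trace of any power, so the cost is bounded in terms of the distribution alone.

\textbf{Related Literature.} Long and Han \cite{lh} study the statistical effect of distribution mismatch in kernel models. Golowich, Moitra and Rohatgi \cite{gmr} solve $\ell_1$-bounded linear MDPs in time polynomial in the number of features, while Barron space has a continuum of features. With exact queries and Gaussian inputs, Chen, Klivans and Meka \cite{ckm} learn two-layer networks in time polynomial in the width. Zheng \cite{zheng} learns networks with positive output weights under Gaussian inputs, using tensor trains. The closest result on agnostic learning is that of Diakonikolas et al.\ \cite{dkktz}, who use queries under the Gaussian law and need time exponential in a power of $1/\epsilon$. For strongly log-concave laws the standard method is polynomial regression \cite{kkms}, which costs $d^{\poly(B/\epsilon)}$. For bounded condition number our cost is $(dB/\epsilon)^{O(\log d)}$.

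Pairs of inputs with a common block go back to Goldreich and Levin \cite{gl} and Kushilevitz and Mansour \cite{km}. Heidari and Khardon \cite{hk} extend that method to Fourier bases adapted to Bayesian networks. For a product measure, our sweep is a form of tensor-train truncation \cite{oseledets}, close to the agnostic learner for matrix product states in \cite{bakshi}. Our contribution is the treatment of dependent coordinates. The query algorithms for sequence models in \cite{lm,gls} assume that the target has low rank or is very close to low rank, and we assume no such property. Counting eigenvalues by the trace of a random walk is familiar from \cite{abs}, and the comparison of traces under entrywise domination is classical \cite{simon}. Sources for the lower bound are given in Section \ref{sec:lower}.

\textbf{Notation.} We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{2,\nu}$ for the norm of $L^2(\nu)$. The product $x\cdot y=\sum_ix_iy_i$ is bilinear, also for complex vectors. We set $[H]=\{1,\dots,H\}$, $x_{<j}=(x_1,\dots,x_{j-1})$ and $x_{\ge j}=(x_j,\dots,x_d)$. The symbol $\poly$ denotes a polynomial of absolute degree. Upper bounds on time count real arithmetic operations, simulator calls and draws from the sampling distributions. Throughout, $d\ge2$ and $\epsilon,\delta\in(0,1/2)$.

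\section{Background}

This section fixes the decision problem and the function space, and then defines the quantity that governs the running time.

\subsection{Markov Decision Processes}

An episodic Markov decision process (MDP) has a state space $\bS\subset\bR^d$, a finite action set $\bA$, a horizon $H$, a fixed initial law, transition kernels $\bP_h(\,\cdot\cond x,a)$ and rewards $r_h(x,a)\in[0,1]$. A policy $\pi$ generates a trajectory $(S_h,A_h)_{h\in[H]}$ and has value $J(\pi)=\EE_\pi\sum_hr_h(S_h,A_h)$. Let $J^*=\sup_\pi J(\pi)$ and
\[
(\cT_hV)(x,a)=r_h(x,a)+\int V(x')\,\bP_h(\mathrm{d}x'\cond x,a).
\]
As in \cite{lhe}, a simulator takes any $(x,a,h)$ and returns $r_h(x,a)$ and an independent draw from $\bP_h(\,\cdot\cond x,a)$. The initial law can also be sampled.

\subsection{Barron Space}

Let $\sigma(s)=\max\{s,0\}$. The Barron norm $\|g\|_\cB$ is the least total variation of a signed measure $\mu$ on $\{(\omega,b):|\omega|+|b|=1\}$ such that
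\begin{equation}\label{eq:barron}
g(x)=\int\sigma(\omega\cdot x+b)\rmd\mu(\omega,b),\qquad x\in\bS.
\end{equation}
We extend $g$ to $\bR^d$ by a minimal representation, so that $g$ is $\|g\|_\cB$-Lipschitz. This norm is at most the bias-free norm used on the sphere in \cite{lhe}. The model of that paper is the following.

\begin{assu}[Barron]\label{as:barron}
There are $B\ge1$ and probability measures $\rho_{h,a}$ such that $\bP_h(\,\cdot\cond x,a)$ has a density $p_h(x,a,\cdot)$ with respect to $\rho_{h,a}$, and
\[
\|r_h(\,\cdot\,,a)\|_\cB\le B,\qquad\|p_h(\,\cdot\,,a,x')\|_\cB\le B\qquad\text{for all }h,a,x'.
\]
\end{assu}

\subsection{Twins and Gibbs Traces}\label{sec:twins}

Let $\nu$ be a probability measure on $\bS$ and let $j\in[d]$. We call $(X,X')$ a pair of \emph{$j$-twins} if $X\sim\nu$ and $X'$ is obtained by keeping $X_{<j}$ and redrawing the other coordinates from their conditional law. Both twins have law $\nu$, and they are independent given $X_{<j}$. Our algorithms use $\nu$ only by drawing twins. Any sampler that generates the coordinates in order provides them.

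A \emph{grid} is a set $\Sigma\subset[-M,M]$ of $m$ points, with $M\ge1$. Let $\bar x\in\Sigma^d$ be obtained by rounding each coordinate of $x$ to the nearest grid point. If $\EE_\nu|X|^2\le\varrho^2$ with $\varrho\ge1$, and $\tau\in(0,1)$, then a uniform grid with $M=2\varrho^2/\tau$ and spacing at most $\tau/\sqrt d$ satisfies
\begin{equation}\label{eq:grid}
\EE_\nu|X-\bar X|\le\tau/2+\EE_\nu\big[|X|1_{|X|>M}\big]\le\tau .
\end{equation}
Its size $m$ is polynomial in $d$, $\varrho$ and $1/\tau$.

For $j$-twins, and tails $c,c'$ of positive probability, define
\[
K_j(c,c')=\bP\big(\bar X'_{\ge j}=c'\cond\bar X_{\ge j}=c\big),\qquad
\Gamma_t(\nu)=\max_{j\in[d]}\tr K_j^t .
\]
The matrix $K_j$ is one round of the two-block Gibbs sampler: it draws a head given the rounded tail, and then a new tail given that head. Its eigenvalues lie in $[0,1]$, so $\Gamma_t$ is nonincreasing in $t$. The number $\tr K_j-1$ is the $\chi^2$-information between $X_{<j}$ and $\bar X_{\ge j}$. For even $t$, the number $\tr K_j^t-1$ is the average $\chi^2$-distance from equilibrium after $t/2$ rounds.

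\section{Fitted Q-iteration with Twin Queries and Main Results}

We first give the algorithm and its guarantee for arbitrary sampling distributions. We then bound $\Gamma_t$ for several families, and finally treat a setting in which no sampling distribution is supplied.

\subsection{The Algorithm and Its General Guarantee}

A \emph{query} to a function at $x$ returns a fresh bounded random variable whose mean is the value of the function at $x$. Algorithm \ref{alg:sweep} searches for a function that correlates with a residual $r$. In it, $e_s\in\bR^\Sigma$ is the basis vector of the grid point $s$.

\begin{algorithm}[ht]
\caption{Spectral Sweep}\label{alg:sweep}
\KwIn{twins from $\nu$, queries to $r$ with values in $[-1,1]$, a grid $\Sigma$, a threshold $\eta\in(0,1)$.}
Set $\Phi_{d+1}=1$, $n_{d+1}=1$ and $\lambda=1/(3md)$\;
\For{$j=d,d-1,\dots,1$}{
Set $\Psi(x)=\Phi_{j+1}(x)\otimes e_{\bar x_j}$\;
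From fresh $j$-twins, form symmetric estimates $\hat G$ and $\hat C$ of
\[
G=\EE\,\Psi(X)\Psi(X)^\top,\qquad C=\EE\,r(X)r(X')\Psi(X)\Psi(X')^\top
\]
with $\|\hat G-G\|\le\lambda$ and $\|\hat C-C\|\le\lambda\eta^2/2$\;
Set $W=(\hat G+2\lambda I)^{-1/2}$\;
Let the $n_j$ columns of $U$ be orthonormal eigenvectors of $W\hat CW$ for all eigenvalues above $3\eta^2/2$, and return the zero function if $n_j=0$\;
Set $\Phi_j(x)=U^\top W\Psi(x)$ if this vector has norm at most $\sqrt{n_j}/\eta$, and $\Phi_j(x)=0$ otherwise\;
}
\KwOut{$\Phi=\Phi_1$.}
\end{algorithm}

We will see that $n_1\le1$, so the output is a scalar function. Algorithm \ref{alg:reg} turns the sweep into a regression method by a standard form of boosting, compare \cite{kk}.

\begin{algorithm}[ht]
\caption{Regression from Twin Queries}\label{alg:reg}
\KwIn{twins from $\nu$, queries to $f$ with values in $[0,1]$, a grid $\Sigma$, a radius $B\ge1$, an accuracy $\epsilon$.}
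Set $\hat f=0$ and $\eta=\epsilon^2/(13BMd^{3/2})$\;
\While{true}{
Run Algorithm \ref{alg:sweep} on $r=f-\hat f$ to obtain $\Phi$\;
Estimate $\EE_\nu[r\psi]$ to within $\eta$ for $\psi=\Phi$ and for $\psi=\hat f$\;
If both estimates lie in $[-2\eta,2\eta]$, return $\hat f$\;
Otherwise take a $\psi$ whose estimate lies outside this interval, replace $\hat f$ by $\hat f\pm\eta\psi$ with the sign of that estimate, and truncate $\hat f$ to $[0,1]$\;
}
\end{algorithm}

\emph{Twin Q-iteration} starts from $V_{H+1}=0$. For $h=H,\dots,1$ and each $a\in\bA$, it applies Algorithm \ref{alg:reg} under a distribution $\nu_h$ to $f=H^{-1}(\cT_hV_{h+1})(\,\cdot\,,a)$. One simulator call gives one query to this function. It then sets
\[
Q_h(\,\cdot\,,a)=\min\{H\hat f,\,H-h+1\},\qquad V_h=\max_aQ_h(\,\cdot\,,a).
\]
The output is the greedy policy $\hat\pi$. Executing $\hat\pi$ requires neither the simulator nor the $\nu_h$.

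\begin{assu}[Approximation]\label{as:approx}
There are $R\ge1$ and $\epsilon_f\ge0$ such that for all $h$, $a$ and measurable $V:\bS\to[0,H]$, some $g$ with $\|g\|_\cB\le R$ satisfies $\|(\cT_hV)(\,\cdot\,,a)-g\|_{2,\nu_h}\le\epsilon_f$.
\end{assu}

\begin{assu}[Coverage]\label{as:cover}
For every policy and every $h$, the law of $(S_h,A_h)$ has a density with respect to $\nu_h\times\mathrm{Unif}(\bA)$ whose $L^2$ norm is at most $\kappa$.
\end{assu}

\begin{rem}
Assumption \ref{as:barron} implies Assumption \ref{as:approx} with $R=B(1+H)$ and $\epsilon_f=0$, because $\cT_hV$ is the reward plus a mixture of the functions $V(x')p_h(\,\cdot\,,a,x')$. Assumption \ref{as:cover} is the concentration condition of \cite{lhe} with uniformly sampled actions.
\end{rem}

\begin{thm}\label{thm:rl}
Suppose that Assumptions \ref{as:approx} and \ref{as:cover} hold and that $\EE_{\nu_h}|X|^2\le\varrho^2$ for all $h$. Use the grid \eqref{eq:grid} with $\tau=\epsilon^2/(16\kappa^2H^3R)$, and put $\Gamma_t=\max_h\Gamma_t(\nu_h)$. Run twin Q-iteration with radius $R$ and accuracy $\epsilon/(4\kappa H^2)$. With probability at least $1-\delta$,
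\[
J^*-J(\hat\pi)\le2\kappa H\epsilon_f+\epsilon,
\]
and, for every integer $t\ge1$, the time to compute $\hat\pi$ and to evaluate it at a state is at most
\[
\poly\Big(\Gamma_t,\ (dHR\kappa\varrho/\epsilon)^t,\ |\bA|,\ \log(1/\delta)\Big).
\]
\end{thm}

The algorithm needs to know neither $t$ nor $\Gamma_t$. The main step is the following statement about regression, which assumes no structure in the target.

\begin{thm}\label{thm:reg}
Let $f:\bS\to[0,1]$ be measurable and let $\tau=\EE_\nu|X-\bar X|$. With probability at least $1-\delta$, Algorithm \ref{alg:reg} returns a function $\hat f$ of $\bar x$ such that
\[
\|\hat f-f\|_{2,\nu}\le\|g-f\|_{2,\nu}+\sqrt{\tau\|g\|_\cB}+\epsilon\qquad\text{whenever }\|g\|_\cB\le B,
\]
and, for every integer $t\ge1$, the time to compute and to evaluate $\hat f$ is at most
\[
\poly\big(\Gamma_t(\nu),\ (dBM/\epsilon)^t,\ m,\ \log(1/\delta)\big).
\]
\end{thm}

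\subsection{Markov, Rotation-invariant and Log-concave Settings}

\begin{prop}\label{prop:examples}
The following bounds hold for every grid with $m$ points.
\begin{enumerate}[(i)]
\item If for each $j$ the blocks $X_{<j}$ and $X_{\ge j}$ are independent given some variable with at most $N$ values, then $\Gamma_1(\nu)\le N$.
\item If $\nu$ is rotation invariant, then $\Gamma_1(\nu)\le dm$.
\item If $\nu$ has density $e^{-V}$ on $\bR^d$ with $\alpha I\preceq\nabla^2V\preceq L\alpha I$ for some $\alpha>0$ and $L>1$, then for even $t$,
\[
\Gamma_t(\nu)\le m^{\,d(1-1/L)^t}.
\]
\end{enumerate}
\end{prop}

\begin{rem}
Part (i) covers hidden Markov models with $N$ hidden states and mixtures of $N$ product measures. Part (ii) covers the uniform law on the sphere. In these cases Theorem \ref{thm:rl} gives polynomial time. The laws of the policies themselves need no such structure, as long as they are covered by the $\nu_h$.
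\end{rem}

\begin{rem}
In part (iii), the choice $t=2\lceil L\ln d\rceil$ gives $\Gamma_t\le m$, so the running time is
\[
(dHR\kappa\varrho/\epsilon)^{O(L\log d)}\poly\big(|\bA|,\log(1/\delta)\big).
\]
All coordinates may interact here, and $\Gamma_1$ may be exponential in $d$. If $L\le1+d^{-\gamma}$ for a fixed $\gamma>0$, then $t=2\lceil1/\gamma\rceil$ suffices and the time is polynomial. The conditional laws satisfy the same Hessian bounds, so twins can be drawn from $V$ and $\nabla V$ by standard methods \cite{dcwy}. A total variation error in the sampler adds at most that error per draw to the failure probability.
\end{rem}

\subsection{Independent Noise Setting}

One of the questions left open in \cite{lhe} is how to find the $\nu_h$. We can do this efficiently when the noise is independent across coordinates. Each coordinate of the next state may still depend on the whole current state.

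\begin{thm}\label{thm:noise}
Let $\bS=[-1,1]^d$ and let Assumption \ref{as:barron} hold. Suppose that the initial law and all the laws $\bP_h(\,\cdot\cond x,a)$ are product measures. Given the simulator and $B$, one can compute with probability at least $1-\delta$ a policy with $J^*-J(\hat\pi)\le\epsilon$ in time $\poly(d,H,|\bA|,B,1/\epsilon,\log(1/\delta))$.
\end{thm}

\section{Proofs of the Upper Bounds}

\subsection{Proof of Theorem \ref{thm:reg}}

We begin with the bound that limits the number of features.

\begin{lem}\label{lem:trace}
Let $|r|\le1$, let $(X,X')$ be $j$-twins, and let $\Psi$ be a real vector-valued function of $\bar x_{\ge j}$ with $\EE\Psi\Psi^\top\preceq I$. Then $C=\EE\,r(X)r(X')\Psi(X)\Psi(X')^\top$ is positive semidefinite and $\tr C^t\le\Gamma_t(\nu)$ for every integer $t\ge1$.
\end{lem}

\begin{proof}
Let $w$ be the law of $\bar X_{\ge j}$. For $c,c'$ in its support, define
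\[
A_r(c,c')=\frac{\EE\big[r(X)r(X')1_{\bar X_{\ge j}=c}\,1_{\bar X'_{\ge j}=c'}\big]}{\sqrt{w(c)w(c')}} .
\]
By conditional independence, $A_r$ is the second moment matrix of the random vector with entries $w(c)^{-1/2}\EE[r(X)1_{\bar X_{\ge j}=c}\cond X_{<j}]$. Hence $A_r\succeq0$. The matrix $A_1$ obtained for $r=1$ is similar to $K_j$, and $|A_r(c,c')|\le A_1(c,c')$. Expanding the trace over closed paths gives
\[
\tr A_r^t=\sum_{c_1,\dots,c_t}A_r(c_1,c_2)\cdots A_r(c_t,c_1)\le\tr A_1^t=\tr K_j^t .
\]
Finally, $C=Z^\top A_rZ$, where $Z$ has rows $\sqrt{w(c)}\,\Psi(c)^\top$. Since $Z^\top Z\preceq I$, the $i$-th largest eigenvalue of $C$ is at most that of $A_r$.
\end{proof}

A \emph{product test} is a function $\phi(x)=\prod_{i=1}^d\phi_i(\bar x_i)$ with $\phi_i:\Sigma\to\mathbb C$ and $|\phi_i|\le1$. One sweep competes with all product tests at once.

\begin{lem}\label{lem:sweep}
Suppose that all estimates in Algorithm \ref{alg:sweep} have the stated accuracy. Then $n_j\le\Gamma_t(\nu)\eta^{-2t}$ for all $j$ and $t$. The output is a scalar function with $\|\Phi\|_{2,\nu}\le1$ and $|\Phi|\le1/\eta$, and every product test satisfies
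\begin{equation}\label{eq:weak}
|\EE_\nu[r\phi]|\le2|\EE_\nu[r\Phi]|+4d\eta .
\end{equation}
\end{lem}

\begin{proof}
By induction, $\Phi_j$ is a function of $\bar x_{\ge j}$. At step $j$,
\begin{equation}\label{eq:whiten}
G+\lambda I\preceq W^{-2}\preceq G+3\lambda I,\qquad\|W\hat CW-WCW\|\le\eta^2/2 .
\end{equation}
Thus $WGW\preceq I$, and therefore $\EE\Phi_j\Phi_j^\top\preceq I$. By Weyl's inequality, $WCW$ has at least $n_j$ eigenvalues above $\eta^2$. Lemma \ref{lem:trace}, applied to $W\Psi$, gives $n_j\eta^{2t}\le\Gamma_t(\nu)$. For $j=1$ the twins are independent, so $C$ has rank at most one and $n_1\le1$. This proves everything except \eqref{eq:weak}.

Fix a product test and write $\phi_{<j}=\prod_{i<j}\phi_i(\bar x_i)$. We construct vectors $\theta_j\in\mathbb C^{n_j}$ with $|\theta_j|^2\le(1+1/d)^{d+1-j}$ such that the numbers
\[
a_j=\EE\big[r\,\phi_{<j}\,(\theta_j\cdot\Phi_j)\big]
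\]
satisfy $|a_{j+1}-a_j|\le4\eta$. Start with $\theta_{d+1}=1$, so that $a_{d+1}=\EE[r\phi]$.

Given $\theta_{j+1}$, let $\beta=\theta_{j+1}\otimes(\phi_j(s))_{s\in\Sigma}$. Then $\beta\cdot\Psi=\phi_j\,(\theta_{j+1}\cdot\Phi_{j+1})$, so $a_{j+1}=\EE[r\phi_{<j}(\beta\cdot\Psi)]$. Moreover,
\[
\beta^*G\beta=\EE\big[|\phi_j|^2|\theta_{j+1}\cdot\Phi_{j+1}|^2\big]\le|\theta_{j+1}|^2,\qquad|\beta|^2\le m|\theta_{j+1}|^2 .
\]
The first inequality uses only $|\phi_j|\le1$ and requires no independence. By \eqref{eq:whiten} and the choice of $\lambda$,
\[
|W^{-1}\beta|^2\le(1+1/d)|\theta_{j+1}|^2\le(1+1/d)^{d+1-j}\le e .
\]
Put $\theta_j=U^\top W^{-1}\beta$ and $v=(I-UU^\top)W^{-1}\beta$. Both have norm at most $|W^{-1}\beta|$, and
\[
\beta\cdot\Psi=\theta_j\cdot U^\top W\Psi+v\cdot W\Psi .
\]
To bound the effect of the second term, condition on $X_{<j}$:
\[
\big|\EE[r\phi_{<j}(v\cdot W\Psi)]\big|^2\le\EE\big|\EE[r\,(v\cdot W\Psi)\cond X_{<j}]\big|^2=v^*WCWv\le2e\eta^2 .
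\]
The last step uses \eqref{eq:whiten} and the fact that $v$ is orthogonal to the retained eigenvectors.

The first term equals $\theta_j\cdot\Phi_j$ outside the event $|U^\top W\Psi|>\sqrt{n_j}/\eta$. This event has probability at most $\eta^2$, because $\EE|U^\top W\Psi|^2\le n_j$. By the Cauchy--Schwarz inequality it contributes at most $|\theta_j|\eta$. Hence $|a_{j+1}-a_j|\le(\sqrt2+1)\sqrt e\,\eta<4\eta$.

Summing over $j$ and using $|a_1|\le2|\EE[r\Phi]|$ proves \eqref{eq:weak}. If the sweep stops with $n_j=0$, then $a_j=0$ and the same bound follows.
\end{proof}

We now analyze Algorithm \ref{alg:reg} on the event that all its estimates are accurate. An update uses a function with $\|\psi\|_{2,\nu}\le1$ and $\pm\EE[r\psi]\ge\eta$. It therefore lowers $\|r\|_{2,\nu}^2$ by at least $2\eta^2-\eta^2$, and truncation to $[0,1]$ cannot increase this norm. So there are at most $\eta^{-2}$ updates. At termination $|\EE[r\Phi]|\le3\eta$ and $|\EE[r\hat f]|\le3\eta$. By \eqref{eq:weak},
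\begin{equation}\label{eq:alltests}
|\EE[r\phi]|\le10d\eta\qquad\text{for every product test }\phi .
\end{equation}

Let $D=M\sqrt d$. In \eqref{eq:barron} we have $|\omega\cdot\bar x+b|\le D$. On $[-D,D]$,
\[
|s|=\frac D2-\frac{4D}{\pi^2}\sum_{k\ge1\text{ odd}}\frac{\cos(k\pi s/D)}{k^2},\qquad
s=\frac{8D}{\pi^2}\sum_{k\ge1\text{ odd}}(-1)^{(k-1)/2}\,\frac{\sin(k\pi s/(2D))}{k^2}.
\]
Hence $\sigma(s)=(s+|s|)/2$ is a combination of exponentials $e^{i\xi s}$ whose coefficients have absolute sum at most $D$. Each function $e^{i\xi(\omega\cdot\bar x+b)}$ is a product test. For $\|g\|_\cB\le B$, the Lipschitz bound and \eqref{eq:alltests} give
\[
|\EE[rg]|\le\tau\|g\|_\cB+|\EE[r(X)g(\bar X)]|\le\tau\|g\|_\cB+10BDd\eta .
\]
Consequently,
\[
\|r\|_{2,\nu}^2=\EE[r(f-g)]+\EE[rg]-\EE[r\hat f]\le\|r\|_{2,\nu}\|f-g\|_{2,\nu}+\tau\|g\|_\cB+\epsilon^2 .
\]
Solving this quadratic inequality gives the stated error bound.

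It remains to count the cost. At step $j$ of a sweep, the matrices have order $mn_{j+1}$. One pair of twins and two independent queries give unbiased estimates of $G$ and $C$ with entries bounded by $n_{j+1}/\eta^2$. By Hoeffding's inequality, $\poly(d,m,n_{j+1},1/\eta,\log(1/\delta))$ pairs give the required accuracy except with probability $\delta\eta^2/(4d)$. The two scalar estimates in Algorithm \ref{alg:reg} are averages of variables bounded by $1/\eta$, and we allow them the same total failure probability. A union bound over at most $2\eta^{-2}$ rounds shows that all estimates are accurate with probability at least $1-\delta$. On that event $n_j\le\Gamma_t(\nu)\eta^{-2t}$, which bounds the running time. To evaluate $\hat f(x)$, one runs each stored sweep on $\bar x$ and applies the updates in order. \qed

\subsection{Proof of Theorem \ref{thm:rl}}

Let $\Delta_h=\cT_hV_{h+1}-Q_h$. We use the telescoping argument of \cite{xj}. For any policy,
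\[
\sum_h\EE_\pi\Delta_h(S_h,A_h)=J(\pi)-\EE V_1(S_1)+\sum_h\EE_\pi\big[V_h(S_h)-Q_h(S_h,A_h)\big].
\]
The last sum is nonnegative, and it vanishes for $\hat\pi$. Therefore
\begin{equation}\label{eq:telescope}
J^*-J(\hat\pi)\le2H\sup_{\pi,h}\EE_\pi|\Delta_h(S_h,A_h)| .
\end{equation}
Apply Theorem \ref{thm:reg} to each of the $H|\bA|$ regressions, conditionally on the earlier ones, with failure probability $\delta/(H|\bA|)$. Take as comparator the function $g/H$, with $g$ from Assumption \ref{as:approx}. Truncating $Q_h$ cannot increase the error, because $\cT_hV_{h+1}\le H-h+1$. Thus
\[
\|\Delta_h(\,\cdot\,,a)\|_{2,\nu_h}\le\epsilon_f+\sqrt{\tau RH}+\frac{\epsilon}{4\kappa H}=\epsilon_f+\frac{\epsilon}{2\kappa H}.
\]
By Assumption \ref{as:cover} and the Cauchy--Schwarz inequality, $\EE_\pi|\Delta_h|$ is at most $\kappa$ times this quantity. Now \eqref{eq:telescope} gives the error bound. The time bound follows from Theorem \ref{thm:reg}, since $m$ and $M$ are polynomial in $dHR\kappa\varrho/\epsilon$. \qed

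\subsection{Proof of Proposition \ref{prop:examples}}

Fix $j\ge2$, since $\tr K_1=1$, and let $w$ be the law of $\bar X_{\ge j}$.

(i) Every row of $K_j$ is a mixture of the same $N$ distributions. So $K_j$ has at most $N$ nonzero eigenvalues, and each is at most one.

(ii) We have
\[
\tr K_j=\sum_c\frac{\EE\big[\bP(\bar X_{\ge j}=c\cond X_{<j})^2\big]}{w(c)}\le\sum_c\operatorname{ess\,sup}\bP(\bar X_{\ge j}=c\cond X_{<j}).
\]
Write $X_{\ge j}=|X_{\ge j}|\,\Theta$, where $\Theta$ is uniform on the unit sphere and independent of $X_{<j}$. The term indexed by $c$ is at most the probability that the ray through $\Theta$ contains a point that rounds to $c$. Along a ray each rounded coordinate is monotone, so the ray meets at most $1+d(m-1)\le dm$ cells. Summing over $c$ proves the claim.

(iii) We use the entropy inequality of Ascolani, Lavenant and Zanella \cite{alz} in the case of two blocks. Under the stated Hessian bounds, every probability measure $\mu$ on $\bR^d$ satisfies
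\begin{equation}\label{eq:entropy}
\KL(\mu_{<j}\,\|\,\nu_{<j})+\KL(\mu_{\ge j}\,\|\,\nu_{\ge j})\le q\,\KL(\mu\,\|\,\nu),\qquad q=2-1/L,
\end{equation}
where subscripts denote marginals. We pass to the dual form as in \cite{cce}. Let $a(x_{<j})$ and $b(x_{\ge j})$ be bounded above and below by positive constants, and take $\mu$ proportional to $ab\,\nu$. By \eqref{eq:entropy} and the Gibbs variational principle,
\begin{align*}
\ln\EE_\nu[ab]&=\EE_\mu\ln a+\EE_\mu\ln b-\KL(\mu\,\|\,\nu)\\
&\le\tfrac1q\big[\EE_\mu\ln a^q-\KL(\mu_{<j}\,\|\,\nu_{<j})\big]+\tfrac1q\big[\EE_\mu\ln b^q-\KL(\mu_{\ge j}\,\|\,\nu_{\ge j})\big]\\
&\le\ln\|a\|_q+\ln\|b\|_q .
\end{align*}
By approximation, $\EE_\nu|ab|\le\|a\|_q\|b\|_q$ for all $a$ and $b$.

Let $T$ be either the conditional expectation of a function of $\bar X_{\ge j}$ given $X_{<j}$, or that of a function of $X_{<j}$ given $\bar X_{\ge j}$. By duality, $T$ is a contraction from $L^q$ to $L^{q/(q-1)}$. For $s\ge q$, Jensen's inequality gives $|Tb|^{s/q}\le T(|b|^{s/q})$, so $T$ is also a contraction from $L^s$ to $L^{s/(q-1)}$.

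The operator $K_j^{t/2}$ is a product of $t$ such maps. It is therefore a contraction from $L^2(w)$ to $L^s(w)$, where $2/s=(1-1/L)^t$. In particular, $|K_j^{t/2}b(c)|\le w(c)^{-1/s}\|b\|_2$. Since $K_j$ is self-adjoint on $L^2(w)$,
\[
\tr K_j^t=\sum_cw(c)\sup_{\|b\|_2\le1}|K_j^{t/2}b(c)|^2\le\sum_cw(c)^{1-2/s}\le(m^d)^{2/s},
\]
where the last step is H\"older's inequality. \qed

\begin{rem}
The proof of (iii) uses only \eqref{eq:entropy}. It applies equally to other laws with a block factorization of entropy, such as lattice spin systems with strong spatial mixing \cite{cp}.
\end{rem}

\subsection{Proof of Theorem \ref{thm:noise}}

We build each $\nu_h$ as a mixture of a short list of product measures. The use of such lists with a simulator follows the idea of core sets in \cite{mfr}. Put $\zeta=\epsilon/(44H^3)$ and $N=B\sqrt d\,|\bA|/\zeta$. Choose a uniform grid in $[-1,1]$ with $|x-\bar x|\le\zeta/B$ on $\bS$.

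Fix $h$, and let $P_{x,a}$ be the law of the rounded next state. Assumption \ref{as:barron} gives
\begin{equation}\label{eq:dominate}
P_{x,a}\le B\sqrt d\,\bar\rho_{h,a},\qquad\|P_{x,a}-P_{\bar x,a}\|_1\le\zeta,
\end{equation}
where $\bar\rho_{h,a}$ is the image of $\rho_{h,a}$ under rounding. Since $P_{x,a}$ is a product measure, estimating its $d$ marginals gives an explicit product measure $\hat P$ with $\|\hat P-P_{x,a}\|_1\le\zeta$. This takes polynomially many calls. We make polynomially many estimates below, and choose the sample sizes so that all are accurate with probability at least $1-\delta/3$.

\emph{Construction.} Let $\nu_1$ be such an estimate of the rounded initial law. Given $\nu_h$, start with an empty list $\cL$ and write $w=\sum_{P\in\cL}P$. Repeatedly draw $x\sim\nu_h$. For each action $a$, compute an estimate $\hat P$ of $P_{x,a}$, and estimate to within $\zeta$ the mass
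\[
u=\hat P\{c:\hat P(c)>2w(c)\}
\]
by sampling from $\hat P$. Append $\hat P$ to $\cL$ if the estimate of $u$ exceeds $5\zeta$. Stop when $\lceil(2N/\zeta)\ln(6HN/\delta)\rceil$ consecutive states have caused no addition, and set $\nu_{h+1}=w/|\cL|$.

Each addition has $u>4\zeta$, so it raises $\sum_c\max_{P\in\cL}P(c)$ by at least $2\zeta$. By \eqref{eq:dominate}, this sum is at most $B\sqrt d\,|\bA|+\zeta|\cL|$. Hence $|\cL|\le N$, and the construction takes polynomial time.

Call a grid point $x$ \emph{good} if $\|(P_{x,a}-2w)_+\|_1\le7\zeta$ for all $a$. A point that causes no addition has $u\le6\zeta$ for every action, so it is good. If the other points have $\nu_h$-measure above $\zeta/(2N)$, the construction stops with the current list with probability at most $\delta/(6HN)$. So with probability at least $1-\delta/3$, for every $h$ the points that are not good for the final list have $\nu_h$-measure at most $\zeta/(2N)$.

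\emph{Coverage.} We claim that under any policy, the law of $\bar S_h$ is at most $2N\nu_h$ plus a measure of mass $9h\zeta$. This holds for $h=1$. If it holds for $h$, then $\bar S_h$ fails to be good with probability at most $\zeta+9h\zeta$. When $\bar S_h$ is good, \eqref{eq:dominate} shows that the conditional law of $\bar S_{h+1}$ is at most $2w\le2N\nu_{h+1}$ plus a measure of mass $8\zeta$. The claim follows for $h+1$.

\emph{Learning.} Each $\nu_h$ is an explicit mixture of at most $N$ product measures on the grid. So its twins are easy to draw, $\Gamma_1(\nu_h)\le N$ and $\tau=0$. Run twin Q-iteration with radius $2BH$, accuracy $\epsilon'=\epsilon/(8N|\bA|H^2)$ and total failure probability $\delta/3$. Theorem \ref{thm:reg} gives $\|\Delta_h(\,\cdot\,,a)\|_{2,\nu_h}\le H\epsilon'$ in polynomial time. The function $\cT_hV_{h+1}$ is $2BH$-Lipschitz in $x$, the function $Q_h$ depends on $x$ only through $\bar x$, and $|\Delta_h|\le H$. Hence
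\[
\EE_\pi|\Delta_h(S_h,A_h)|\le2H\zeta+9H^2\zeta+2N|\bA|H\epsilon'\le\frac{\epsilon}{2H},
\]
and \eqref{eq:telescope} completes the proof. \qed

\section{A Computational Lower Bound for Planning in Barron Space}\label{sec:lower}

With unlimited computation, the analysis of \cite{lhe} needs a number of simulator calls that does not depend on $\Gamma_1$. We show that an efficient algorithm needs a power of $\Gamma_1$. We allow it to be a \emph{planner}: a randomized Turing machine that plays one episode and may call the simulator at rational points both before and during that episode.

\begin{assu}[LWE]\label{as:lwe}
Fix any $c\ge2$ and let $q=2^{\lceil c\log_2n\rceil}$. Let $\bar A$ be a uniform matrix over $\bZ_q$ with $n$ rows and polynomially many columns. Let $s\in\bZ_q^n$ be a uniform row vector, and let $e$ have independent entries obtained by rounding $\mathcal N(0,n)$. Then no polynomial-time algorithm distinguishes $(\bar A,s\bar A+e)$ from uniform with non-negligible advantage.
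\end{assu}

This standard assumption follows from the quantum hardness of approximating lattice problems within polynomial factors \cite{regev,prs}.

An \emph{instance with parameters $(d,H,B,\Gamma)$} is an MDP on $[-1,1]^d$ with two actions that satisfies Assumption \ref{as:barron}, and Assumption \ref{as:cover} with $\kappa=3$. Each $\nu_h$ is uniform on at most $\Gamma$ points and is given explicitly. Thus $\Gamma_1\le\Gamma$ for every grid, and Theorem \ref{thm:rl} solves the instance in time $\poly(dHB\Gamma/\epsilon)$.

\begin{thm}\label{thm:lower}
Suppose that Assumption \ref{as:lwe} holds. Fix $C\ge1$ and a planner that makes at most $(dHB)^C\Gamma^{1/3}$ simulator calls and runs in time $(dHB\Gamma)^C$. There is a sequence of instances on which $J^*\to1$ and the expected reward of the planner tends to $0$.
\end{thm}

We hide pseudorandom tables in Barron functions so that a query reveals at most one entry. Making invalid queries useless is the approach of Angluin and Kharitonov \cite{ak} for Boolean classes. Hardness with real-valued queries is known for deeper networks \cite{cgkm}, and \cite{gmr2} gives cryptographic barriers to exploration.

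Fix an integer $k$ with $k^2>6C(4k+26)$ and let $n\to\infty$. Implied constants may depend on $k$. Put $\ell=\lfloor\log_2n\rfloor$ and $\mathcal U=\{0,1\}^{k^2\ell}$, so that $(n/2)^{k^2}\le|\mathcal U|\le n^{k^2}$.

\bigskip
\noindent\textbf{Pseudorandom Tables.} The next lemma is the construction of Boneh et al.\ \cite{blmr} on a domain of polynomial size. We include the proof to show that a polynomial modulus suffices.

\begin{lem}\label{lem:tables}
One can sample in polynomial time a NAND circuit with input $u\in\mathcal U$ and $2n$ tables $y:\mathcal U\to\{\pm1\}$ with the following properties. The circuit has $N\le n^4$ wires $z(u)\in\{0,1\}^N$, including the inputs and a constant wire $z_0=1$. Given the circuit, no polynomial-time algorithm distinguishes the tables from independent uniform tables with advantage more than $o(1)$. Each table has the form
\begin{equation}\label{eq:phases}
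y(u)=\sum_\alpha c_\alpha\prod_i\zeta_{\alpha,i}^{\,z_i(u)},\qquad|\zeta_{\alpha,i}|=1,
\end{equation}
with $\sum_\alpha|c_\alpha|=O(\log n)$.
\end{lem}

\begin{proof}
Take $c=2k^2+3$ in Assumption \ref{as:lwe} and let $n'=n\log_2q$. Choose uniform matrices $A_v\in\{0,1\}^{n'\times n'}$ for $v\in\{0,1\}^\ell$. Split $u$ into blocks $v_1,\dots,v_{k^2}$ and let $b(u)$ be the first column of $A_{v_1}\cdots A_{v_{k^2}}$ modulo $q$. Its bits are computed by a circuit of size $n^3\poly(\log n)$.

For each table choose an independent uniform key $s\in\bZ_q^{n'}$ and set $y(u)=\chi(s\cdot b(u))$, where $\chi=1$ on $[0,q/2)$ and $\chi=-1$ on $[q/2,q)$. The function $\chi$ has mean zero, and its $i$-th Fourier coefficient is at most $1/\min\{i,q-i\}$ in absolute value. Since $s\cdot b(u)$ is linear in the wires, this gives \eqref{eq:phases}.

Write $A=(A_v)_v$ as one wide matrix. The pair $(A,sA+e)$ is pseudorandom. Indeed, given a challenge $(\bar A,w)$, expand the entries of $\bar A$ in binary, so that $\bar A=GA$ with $A$ uniform and $G$ a fixed matrix. Output $(A,w+s'A)$ with $s'$ uniform. An LWE challenge becomes a pair of the stated form with a uniform key, and a uniform challenge stays uniform.

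Grow a tree of depth $k^2$ from each key, giving a node with label $s$ the children $sA_v+e_v$ with fresh noise. The trees have polynomially many nodes. Replacing the children of one node at a time by uniform vectors, from the roots down, shows that the leaves are jointly pseudorandom given $A$. Except with negligible probability all noise entries are at most $n$ in absolute value. In that case the first coordinate of leaf $u$ differs from $s\cdot b(u)$ by at most $E=k^2n(n')^{k^2}$. For uniform leaves, the probability that some first coordinate is within $E$ of $0$ or $q/2$ is $O(n|\mathcal U|E/q)=o(1)$. This event is efficiently testable, so it also has probability $o(1)$ for the actual leaves. Outside it, applying $\chi$ to the first coordinates gives exactly the tables.
\end{proof}

\noindent\textbf{Embedding in Barron Space.} Let $d=N^2$ and $X(u)=z(u)z(u)^\top\in\{0,1\}^d$. Fix a prime $p\in[n^4,2n^4]$. We recognize the points $X(u)$ by their rank, an encoding familiar from \cite{austrin}. The polynomial that suppresses higher ranks is in the spirit of M\'ela's construction \cite{mela}.

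\begin{lem}\label{lem:embed}
There is an explicit random map $Z:[-1,1]^d\to\bF_p^d$ with $Z(X(u))=X(u)$ and the following property. Let $g:\mathcal U\to\{0,1\}$ have the form \eqref{eq:phases} with $\sum_\alpha|c_\alpha|=O(\log^2n)$. For large $n$ there is $f:[-1,1]^d\to[0,1]$ with $\|f\|_\cB=O(n^{4k+16}\log^2n)$ and
\begin{equation}\label{eq:simulate}
\big|f(x)-\bP\big(Z(x)\in\{X(u):g(u)=1\}\big)\big|\le n^{-2k^2}\qquad\text{for all }x .
\end{equation}
\end{lem}

\begin{proof}
For a function on $\bF_p^d$, let $\|\cdot\|_A$ be the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative and dominates the supremum norm. We view points of $\bF_p^d$ as $N\times N$ matrices.

First we extend $g$. For $|\zeta|=1$, let $\xi$ be the nearest $p$-th root of unity. The function $z\mapsto\xi^z+(\zeta-\xi)1_{z=1}$ on $\bF_p$ agrees with $\zeta^z$ at $0$ and $1$, and has norm at most $1+\pi/p$. Substitute these functions in \eqref{eq:phases}, with $X_{0i}$ in place of $z_i$, and take the real part. Since $p\ge N$, the result $\tilde g$ satisfies $\tilde g(X(u))=g(u)$ and $\|\tilde g\|_A=O(\log^2n)$.

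Next let $\mathcal V$ be the affine space of symmetric matrices with $X_{00}=1$, with $X_{ii}=X_{0i}$ for all $i$, and with $X_{0l}=1-X_{ij}$ whenever wire $l$ is the NAND of wires $i$ and $j$. A matrix of rank one in $\mathcal V$ has $X_{ij}=X_{0i}X_{0j}$, so its first row is a Boolean vector that respects every gate. Thus the matrices of rank one in $\mathcal V$ are exactly the $X(u)$. Define
\[
F(X)=\tilde g(X)\,1_{\mathcal V}(X)\prod_{i=2}^{k+1}\frac{p^{-\rank X}-p^{-i}}{p^{-1}-p^{-i}} .
\]
We have $\|1_{\mathcal V}\|_A=1$. The function $p^{-\rank X}$ also has norm one, since it is the average of the characters $e^{2\pi i\,v^\top Xw/p}$ over $v,w\in\bF_p^N$. Each denominator is at least $1/(2p)$, so $\|F\|_A\le(4p)^k\|\tilde g\|_A$. The product equals $1$ at rank one and vanishes at ranks $2,\dots,k+1$. At higher ranks its absolute value is at most $2^kp^{-k(k+1)/2}$. Hence $F(X(u))=g(u)$, and for large $n$ we have $|F|\le\gamma:=n^{-2k^2}/2$ at all other points.

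Finally we pass to the cube with the Fej\'er kernel. Round each coordinate $s$ of $x$ independently to $z\in\bF_p$ with probability $|p^{-1}\sum_{a=0}^{p-1}e^{2\pi ia(s-z)/p}|^2$. Expanding the square shows that these numbers sum to one and that, for $0\le a<p$,
\[
\EE\,e^{2\pi iaz/p}=(1-a/p)\,e^{2\pi ias/p}+(a/p)\,e^{2\pi i(a-p)s/p}.
\]
Integers are left unchanged. This defines $Z$.

The real function $\tilde F(x)=\EE F(Z(x))$ is thus a combination of functions $\cos(\omega\cdot x+b)$ with $\max_i|\omega_i|\le2\pi$, whose coefficients have absolute sum at most $\|F\|_A$. On the cube $|\omega\cdot x|\le2\pi d$. For $\psi(s)=\cos(s+b)$ and $|s|\le2\pi d$, Taylor's formula reads
\[
\psi(s)=\psi(0)+\psi'(0)s+\int_0^{2\pi d}\big[\psi''(v)\sigma(s-v)+\psi''(-v)\sigma(-s-v)\big]\rmd v .
\]
So each of these cosines has Barron norm $O(d^2)=O(n^{16})$. The function $f=(\tilde F+\gamma)/(1+2\gamma)$ has all the required properties.
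\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lower}.} Let $H=n$ and $\bA=\{\pm1\}$. For each $h<H$ take two tables $y_h,y_h'$ from Lemma \ref{lem:tables}, and replace $y_1$ by the constant $1$. At step $h<H$, call $X(u)$ \emph{alive} if $y_h(u)=1$ and \emph{dead} otherwise, and call $y_h'(u)$ its \emph{correct action}. At step $H$, the only alive state is the all-ones vector and the only dead state is $0$.

Let $f_{h,a}$ be the function that Lemma \ref{lem:embed} assigns to $g=(1+y_h)(1+ay_h')/4$. From $(x,a)$ at step $h<H$, move to a uniform alive state with probability $f_{h,a}(x)$, and otherwise to a uniform dead state. The initial state is a uniform $X(u)$, and the transition at step $H$ goes to $0$. The only reward is $r_H(x,a)=\sigma(x_1)$.

Call the tables \emph{balanced} if at each step $1<h<H$ the fraction of alive states lies in $[1/3,2/3]$. This is efficiently testable, so it holds with probability $1-o(1)$. Suppose that it holds. Let $\rho_{h,a}$ be the equal mixture of the uniform laws on the alive and the dead states of step $h+1$. The transition densities are $2f_{h,a}$ and $2(1-f_{h,a})$, so Assumption \ref{as:barron} holds with $B=n^{4k+17}$. Let $\nu_h$ be uniform on all alive and dead states of step $h$. It depends only on the circuit. The densities in Assumption \ref{as:cover} are at most $6$, so their $L^2$ norms are at most $\sqrt6$. We have an instance with $\Gamma=|\mathcal U|$. Playing the correct actions gives $J^*\ge1-Hn^{-2k^2}\to1$.

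Let $T=(dHB)^C\Gamma^{1/3}+H$, which bounds the number of transitions, simulated or real. Since $dHB\le n^{4k+26}$, the choice of $k$ gives $T^2/|\mathcal U|\to0$. Consider the probability that the tables are balanced and the planner earns reward $1$. We change the experiment three times, each time changing this probability by $o(1)$.

First, replace $f_{h,a}$ by the probability in \eqref{eq:simulate}. This costs at most $Tn^{-2k^2}=o(1)$. A transition now draws $Z(x)$. If $Z(x)=X(u)$, it \emph{reads} the entry $(y_h(u),y_h'(u))$, and it returns an alive state exactly when that entry is alive and the action is correct. For any other value of $Z(x)$ it returns a dead state.

Second, replace the tables by uniform ones. Given the circuit and the tables, the experiment can be run in polynomial time, up to negligible error in sampling. So Lemma \ref{lem:tables} applies.

Third, sample each entry only when it is first needed, and generate a uniform alive or dead state by drawing uniform indices until one has the required type. Now modify this procedure so that every drawn index, including that of the initial state, receives a fresh entry, and the entries of rejected indices are forgotten. The two versions agree unless a drawn index was drawn or read before, or a rejected index is read later. In the modified version the number of draws has second moment $O(T^2)$, each draw is uniform, and the rejected indices are independent of what the planner sees. So such a collision has probability $O(T^2/|\mathcal U|)=o(1)$.

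In this last experiment, a transition at a step $h<H-1$ returns a uniform index, whatever its type. Mark the entry of the initial state, and mark the entry returned by any transition that reads a marked entry. A marked entry is alive exactly when all actions on its path from the initial state were correct. Without a collision, reward $1$ therefore requires that some transition at step $H-1$ reads a marked entry and returns the alive state.

Until this happens, the experiment agrees with one in which all such transitions return the dead state. There the planner's view is independent of the correct actions of the marked entries. Each of the at most $T$ marked paths then has all its $H-1$ actions correct with probability $2^{-(H-1)}$. Since $T2^{-(H-1)}\to0$, the probability under consideration is $o(1)$. Averaging over balanced tables yields the required instances. \qed

\section{Conclusion and Discussion}

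We have bounded the running time of RL in Barron space by the mixing of a two-block Gibbs sampler for the sampling distributions. The only change to the data of fitted Q-iteration is that states are drawn in correlated pairs. The resulting time is polynomial when little information crosses any split of the coordinates, and quasi-polynomial for well-conditioned log-concave laws. Some dependence on the distribution is necessary under LWE.

Several questions remain. First, the polynomials have large degree, and we do not recover the rate $n^{-1/4}$ that \cite{lhe} obtains with an optimization oracle. Second, the learned Q-functions are recurrent in the coordinates, and we do not know how to output two-layer networks at the same cost. Third, Theorem \ref{thm:lower} shows that a power of $\Gamma_1$ is needed, but not that the exponent must grow with $t$. Polynomial time for well-conditioned log-concave laws is therefore open, as is a comparable bound without a condition number. Finally, our method must start the simulator from both twins, so it does not apply to a learner that only observes whole trajectories.

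\end{document}
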